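# Bilinear Fitting without Branching: Polynomial-Time Denoising for Every Basis when the Shape is Random

Claude

*Autonomous unpublished manuscript*

## Abstract

We give polynomial-time algorithms for denoising an image that depends bilinearly on $n$ camera parameters and $m$ shape coefficients. The shape basis and the camera are arbitrary, and no conditioning or identifiability is assumed. The shape coefficients are drawn independently of both from a known centered Gaussian, and the noise is Gaussian with known variance $\sigma^2$. Let $L$ be a logarithm of the problem size and of a known bound on the signal-to-noise ratio.

We first show that, with high probability, every stationary point of a penalized marginal likelihood is accurate. Local descent then has expected squared error within $O(\sigma^2n^3L)$ of the best estimator that is told the camera. A second algorithm has error $O(\sigma^2(mL+n^2L^2))$. For $n\le\sqrt m$ this is optimal up to logarithmic factors in the worst case over bases, whereas linear regression has error up to $\sigma^2mn$. Both algorithms estimate the noise-free image and do not certify a least-squares optimum. Under an additional separation condition, the first also estimates the camera direction.

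## 1. Introduction

Many measurements in computer vision are linear in each of two groups of unknowns. A standard example is an affine camera viewing a linear combination of basis shapes, as in morphable face models [2] and non-rigid structure from motion [18]. The two groups have very different sizes: the camera has few parameters and the shape has many.

Chandraker and Kriegman [4] exploited this asymmetry. They proved that branch and bound reaches the global optimum even if it subdivides only the camera variables. Their experiments showed that this optimum is more accurate than linear regression followed by a singular value decomposition (SVD). The search may still be exponential in $n$.

This paper asks whether that accuracy requires any branching. For an arbitrary basis, the least-squares optimum estimates the noise-free image with squared error about $\sigma^2(m+n)$, up to logarithms [11]. Linear regression on the $mn$ products of unknowns has error up to $\sigma^2mn$. We know of no earlier polynomial-time guarantee that closes this gap for all bases without a polynomial dependence on conditioning or signal strength.

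We close it, up to logarithms, when $n\le\sqrt m$ and the shape is random. A Gaussian shape prior is already part of the models in [2, 18]. The basis and camera may be chosen together by an adversary, provided that the shape is drawn afterwards. There are two results.

- **Local descent is enough (Theorem 1).** We integrate out the shape, lift the camera to an $n\times n$ matrix and add a barrier. With high probability, every nearly stationary point gives an estimate within squared distance $O(\sigma^2n^3L)$ of the posterior mean for the true camera. The number of basis shapes does not appear in this bound.
- **A quadratic dependence on the camera (Theorem 2).** A pursuit algorithm has error $O(\sigma^2(mL+n^2L^2))$. It also allows independent sub-Gaussian coefficients and noise.

Section 2 discusses earlier work and Section 3 recalls two probabilistic tools. Section 4 sets up the model. Sections 5 and 6 present and analyze the algorithms. Section 7 gives applications and Section 8 discusses limitations. Two technical proofs are in the appendix.

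## 2. Related Work

The closest statistical result is that of Law, Ritov, Zhang and Zhu [11]. They bound the prediction error of rank-constrained least squares with no condition on the design, but that estimator is nonconvex. Related NP-hardness results for parametric linear programs appear in [3]. Nuclear-norm estimators are efficient, but their guarantees either require restricted strong convexity [12] or grow polynomially with the signal [15].

Other efficient methods place the randomness in the equations. Barak et al. [1] recover planted solutions of suitably random quadratic systems, and Johnston, Lovitz and Vijayaraghavan [10] find rank-one matrices in generic subspaces. Hsieh and Kothari [9] give evidence of hardness for quadratic systems whose coefficients are correlated with a planted solution. Here the equations are arbitrary and one block of the solution is random.

Torresani, Hertzmann and Bregler [18] integrate out Gaussian shape coefficients. The lifted likelihood of Section 4.2 is essentially the cost function of Xin and Wipf [20], who report strong empirical performance and analyze special cases. Our penalty is a Wishart prior, which Chung et al. [5] use to avoid degenerate covariance estimates. Zwiernik, Uhler and Richards [21] analyze likelihoods of linear covariance models when the number of samples exceeds a multiple of the dimension. Theorem 1 concerns all stationary points and uses a single sample.

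Section 6 combines three known ideas. Its balancing step resembles Forster's transform [8] and the outlier removal of Dunagan and Vempala [6]. Its sampling step is Maurey's empirical method [14]. Adaptivity is controlled by description length, as in [7].

## 3. Random Quadratic Forms

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Let $z$ have independent entries of mean zero, variance one and bounded sub-Gaussian norm. The Hanson–Wright inequality [16] states that, for symmetric $H$,

$$\Pr\big(|z^\top Hz-\operatorname{tr}H|>t\big)\le 2\exp\!\Big(-c\min\big\{t^2/\|H\|_F^2,\ t/\|H\|\big\}\Big). \tag{1}$$

The constant $c>0$ depends only on the sub-Gaussian norm.

A subset of a ball of radius $\rho$ in a $d$-dimensional normed space contains an $\epsilon$-net of at most $(1+2\rho/\epsilon)^d$ points. The largest absolute value of a quadratic form on a Euclidean sphere is at most twice its largest absolute value on a $1/4$-net [19, Ch. 4].

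## 4. Formulation

### 4.1. The model

Let $X_1,\dots,X_n\in\mathbb R^{N\times m}$ be known, and put $A(b)=\sum_i b_iX_i$. We observe

$$u=\theta+\sigma g,\qquad \theta=A(a)\,\alpha. \tag{2}$$

Every bilinear map has this form. The affine imaging equation of [4] has $n=4$ for one image coordinate and $n=8$ for both.

The matrices $X_i$ and the unknown camera $a$ are fixed and arbitrary. The shape $\alpha\in\mathbb R^m$ and the noise $g\in\mathbb R^N$ are independent standard Gaussians. We are given $\sigma>0$ and a number $S\ge1$ with

$$\mathbb E|\theta|^2=\|A(a)\|_F^2\le\sigma^2S.$$

We rescale so that $\sigma=1$, so squared errors below are in units of $\sigma^2$. After discarding camera directions with $A(b)=0$ and changing the camera coordinates, we may assume

$$\|A(b)\|_F^2=S|b|^2\quad\text{for all }b,\qquad |a|\le1. \tag{3}$$

Set $M=10nNS$ and $L=\log M$.

### 4.2. Lifting the camera

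For a symmetric $n\times n$ matrix $P$, define

$$\mathcal A(P)=\sum_{i,j}P_{ij}X_iX_j^\top,\qquad C(P)=I+\mathcal A(P).$$

Since $\mathcal A(bb^\top)=A(b)A(b)^\top$, the map $\mathcal A$ preserves the semidefinite order. Also $\operatorname{tr}\mathcal A(P)=S\operatorname{tr}P$.

Let $P_*=aa^\top$ and $C_*=C(P_*)$, so that $u\sim\mathcal N(0,C_*)$. For $P\succeq0$, define

$$\ell(P)=u^\top C(P)^{-1}u+\log\det C(P),\qquad \theta_P=u-C(P)^{-1}u.$$

Up to a constant, $\ell$ is twice the negative log-likelihood. The vector $\theta_*=\theta_{P_*}$ is $\mathbb E[\theta\mid u]$. Its error

$$R_*=\mathbb E|\theta_*-\theta|^2=\operatorname{tr}(I-C_*^{-1})\le m \tag{4}$$

cannot be improved by any estimator, even one that knows $a$.

### 4.3. Additional notes

If $A(a)$ has $m$ singular values of at least one, then $R_*\ge m/2$. Hence order $m$ is unavoidable in the worst case. Linear regression projects $u$ onto the column space of $[X_1\ \cdots\ X_n]$. Its error equals the rank of that matrix, which can be $mn$.

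A known shape covariance can be absorbed into the $X_i$. A known mean shape $\alpha_0$ contributes a vector in the known subspace $\{A(b)\alpha_0\}$. Estimating the component of $\theta$ in that subspace by the component of $u$ costs at most $n$, and leaves a model of the form (2) on the complement.

Running times count real arithmetic operations, square roots and random draws.

## 5. Descent strategy

Let $\tau=c_0n^2L$ for a sufficiently large absolute constant $c_0$. For $P\succ0$, define

$$F(P)=\ell(P)+\tau\,(\operatorname{tr}P-\log\det P).$$

This function is nonconvex in general. Call $P$ *nearly stationary* if

$$-\tfrac\tau2P^{-1}\preceq\nabla F(P)\preceq\tfrac\tau2P^{-1}. \tag{5}$$

Every local minimum qualifies. The following procedure finds a nearly stationary point.

- Set $P=I$ and $\eta=\tau/(8F(I))$.
- While $\gamma:=\|P^{1/2}\nabla F(P)P^{1/2}\|_F>\tau/2$:
  - replace $P$ by $P-(\eta/\gamma)\,P\,\nabla F(P)\,P$.
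- Return $\theta_P$.

To compare covariances, let $B=C_*^{1/2}C(P)^{-1}C_*^{1/2}$, with eigenvalues $\lambda_j=1+x_j$. Put

$$\Delta(P)=\sum_j\min\{x_j^2,|x_j|\}.$$

**Theorem 1.** *Consider the Gaussian model of Section 4.1, with any basis and any camera. With probability at least $1-M^{-2}$, every nearly stationary $P$ satisfies*

$$|\theta_P-\theta_*|^2\le6\tau n,\qquad \Delta(P)\le24\tau n, \tag{6}$$

$$\ell(P)\le\min_{0\preceq P'\preceq I}\ell(P')+O(n^3L^2). \tag{7}$$

*The procedure stops after $O((N+n)^2)$ iterations in expectation, and its output satisfies*

$$\mathbb E|\theta_P-\theta|^2\le R_*+O(n^3L).$$

The minimum in (7) includes $P'=bb^\top$ for every camera with $|b|\le1$. The proof uses only $P_*\succeq0$ and $\operatorname{tr}P_*\le1$.

We study the derivative of $\ell$ in the direction of the truth. Let $\xi=C_*^{-1/2}u$, a standard Gaussian vector, with coordinates $\xi_j$ in an eigenbasis of $B$. Writing $C=C(P)$,

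$$\begin{aligned}
\partial(P)&:=\langle\nabla\ell(P),P_*-P\rangle\\
&=\operatorname{tr}\big(C^{-1}(C_*-C)\big)-u^\top C^{-1}(C_*-C)C^{-1}u\\
&=\operatorname{tr}(B-I)-\xi^\top(B^2-B)\xi
=\sum_j\big[x_j-(x_j+x_j^2)\xi_j^2\big].
\end{aligned} \tag{8}$$

Its expectation is $-\sum_jx_j^2$, so the expected loss decreases toward the truth from every incorrect covariance. However, a data-dependent $P$ might make $\xi_j$ small exactly where $x_j$ is large. The main lemma bounds this effect by a quantity that the barrier will cancel. Define

$$q(P)=\operatorname{tr}(P^{-1}P_*),\qquad Z(P)=\partial(P)+\tfrac12|(B-I)\xi|^2+\tfrac18\Delta(P).$$

**Lemma 1.** *For fixed $P\succ0$ and $s>0$, $\ \Pr\big(Z(P)>8s(1+q(P))\big)\le e^{-s}$.*

*Proof.* Write $q=q(P)$. Since $P_*\preceq qP$, we have $C_*\preceq(1+q)C$, so $-1<x_j\le q$. By (8),

$$Z(P)=\sum_j\big[\psi(x_j)-(x_j+x_j^2/2)\xi_j^2\big],\qquad \psi(x)=x+\tfrac18\min\{x^2,|x|\}.$$

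Let $t=1/(8(1+q))$. Then $1+2tx_j+tx_j^2\ge1-t>0$, and

$$\mathbb Ee^{tZ(P)}=\prod_j\left(\frac{e^{2t\psi(x_j)}}{1+2tx_j+tx_j^2}\right)^{1/2}.$$

For $x=x_j$ we have $|\psi(x)|\le\frac98|x|$, and hence $|2t\psi(x)|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, together with $t\le1/8$,

$$e^{2t\psi(x)}\le1+2tx+\tfrac14tx^2+\tfrac{81}{16}t^2x^2\le1+2tx+tx^2.$$

Thus $\mathbb Ee^{tZ(P)}\le1$, and Markov's inequality gives the claim. □

The next two lemmas are proved in the appendix. Let $\mathcal K=\{P:M^{-1}I\preceq P\preceq M^3I\}$.

**Lemma 2.** *With probability at least $1-M^{-2}$, all of the following hold:*

1. *$|u|^2\le M^3/2$;*
2. *$Z(P)\le\frac\tau2(1+q(P))$ for every $P\in\mathcal K$;*
3. *$\ell(P')\ge\ell(P_*)-\tau$ whenever $0\preceq P'\preceq I$.*

**Lemma 3.** *The procedure always stops at a nearly stationary point. Its expected number of iterations is $O((N+n)^2)$.*

*Proof of Theorem 1.* Assume the event of Lemma 2, and let $P$ satisfy (5). The gradient is given by

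$$\nabla F=\nabla\ell+\tau I-\tau P^{-1},\qquad b^\top(\nabla\ell)\,b=\operatorname{tr}\big(A(b)^\top C^{-1}A(b)\big)-|A(b)^\top C^{-1}u|^2.$$

We first check that $P\in\mathcal K$. By (3), $\nabla\ell\preceq SI$. The left inequality in (5) then gives $\frac\tau2P^{-1}\preceq(S+\tau)I$, so $P\succeq M^{-1}I$.

The right inequality in (5) gives $\langle\nabla F,P\rangle\le\tau n/2$. Also

$$\langle\nabla\ell,P\rangle\ge-u^\top C^{-1}(C-I)C^{-1}u\ge-|u|^2.$$

Hence $\operatorname{tr}P\le3n/2+|u|^2/\tau\le M^3$, and $P\in\mathcal K$.

Next, (5) implies $\langle\nabla F,P_*-P\rangle\ge-\frac\tau2(q+n)$. The penalty contributes

$$\tau(\operatorname{tr}P_*-\operatorname{tr}P-q+n)\le\tau(1-q+n)$$

to this inner product. Therefore

$$\partial(P)\ge\tfrac\tau2q-\tau\big(1+\tfrac32n\big). \tag{9}$$

Subtract (9) from the bound on $Z(P)$. The terms in $q$ cancel, leaving

$$\tfrac12|(B-I)\xi|^2+\tfrac18\Delta(P)\le\tfrac32\tau(1+n)\le3\tau n.$$

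Since $\theta_P-\theta_*=C_*^{-1/2}(I-B)\xi$ and $C_*\succeq I$, this proves (6).

For (7), write

$$\ell(P)-\ell(P_*)=\sum_jx_j(\xi_j^2-1)+\sum_j\big(x_j-\log(1+x_j)\big).$$

By (8) and (9), the first sum is at most $-\partial(P)\le\frac52\tau n$. In the second sum, a term with $x_j\ge-\frac12$ is at most $\min\{x_j^2,|x_j|\}$. Every other term is at most $4L\le16Lx_j^2$, because $\lambda_j\ge1/\|C\|\ge M^{-4}$. The second sum is therefore at most $16L\,\Delta(P)$. Now (7) follows from (6) and part 3 of Lemma 2.

Finally, $|\theta_P-\theta_*|\le|u|$ always holds, and $\mathbb E|u|^4\le3(N+S)^2\le M^2$. By Cauchy–Schwarz, the failure event contributes at most one to $\mathbb E|\theta_P-\theta_*|^2$. Since $\theta_*=\mathbb E[\theta\mid u]$ and the output is a function of $u$,

$$\mathbb E|\theta_P-\theta|^2=R_*+\mathbb E|\theta_P-\theta_*|^2\le R_*+6\tau n+1.$$

Lemma 3 gives the running time. □

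## 6. Pursuit strategy

The factor $n^3$ has two sources. The matrix $P$ has about $n^2$ parameters with which to overfit the shape, and the barrier must guard against this in $n$ camera directions. We now use only $O(L)$ coarsely rounded cameras, which reduces the first factor to $O(nL)$.

The algorithm grows a subspace $V\subseteq\mathbb R^N$ and finally projects $u$ onto it. Let $\Pi=\Pi_V$ denote the orthogonal projector onto $V^\perp$. For an $m\times m$ matrix $Q\succeq0$, define symmetric $n\times n$ matrices $D_V$ and $\mathcal M_V(Q)$ by

$$b^\top D_Vb=\|\Pi A(b)\|_F^2+|b|^2,\qquad b^\top\mathcal M_V(Q)b=\operatorname{tr}\big(\Pi A(b)QA(b)^\top\big).$$

By (3), $I\preceq D_V\preceq(1+S)I$. Enlarging $V$ can only decrease $D_V$.

Fix $\kappa=c_1nL$ for a sufficiently large constant $c_1$. Put $R=2m+\kappa$ and $r=300$.

**Balancing.** Call $V$ *balanced* if $\Pi\mathcal A(D_V^{-1})\Pi\preceq I/\kappa$. Since $bb^\top\preceq(b^\top D_Vb)D_V^{-1}$, a balanced subspace satisfies

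$$\|\Pi A(b)\|^2\le b^\top D_Vb/\kappa\quad\text{for all }b. \tag{10}$$

To balance $V$, repeatedly add to it a unit vector $v\in V^\perp$ with $v^\top\mathcal A(D_V^{-1})v>1/\kappa$. Symmetric Gaussian elimination finds such a vector whenever one exists. We use a fixed deterministic rule, which does not look at $u$.

**Relaxation.** For $h>0$, consider the constraints

$$\Sigma=\begin{pmatrix}P&W\\W^\top&Q\end{pmatrix}\succeq0,\qquad \operatorname{tr}(D_VP)\le h,\qquad \operatorname{tr}Q\le R,\qquad \mathcal M_V(Q)\preceq2D_V. \tag{11}$$

For $(b,w)\sim\mathcal N(0,\Sigma)$, let $z(\Sigma)=\mathbb E\,\Pi A(b)w$. This is a linear function of $W$.

**Rounding.** Use the Cholesky factor of $D_V$ to pass to coordinates in which $D_V=I$. Round each coordinate of $b$ independently, without bias, to an adjacent multiple of $\sqrt{h/n}$. The resulting camera $\hat b$ satisfies

$$\mathbb E[\hat b\mid b,w]=b,\qquad \operatorname{Cov}(\hat b\mid b,w)\preceq\frac h{4n}D_V^{-1}. \tag{12}$$

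The complete procedure is as follows.

- Set $h=1+S$, and obtain $V$ by balancing $\{0\}$.
- While $h\ge2\cdot10^4R$:
  - find $\Sigma$ satisfying (11) that minimizes $|\Pi u-z(\Sigma)|^2$ to within one;
  - draw $r$ independent pairs $(b_i,w_i)\sim\mathcal N(0,\Sigma)$ and round the cameras, repeating the batch until
  $$\Big|\frac1r\sum_i\Pi A(\hat b_i)w_i-z(\Sigma)\Big|^2\le\frac h{20},\qquad \sum_i\hat b_i^\top D_V\hat b_i\le4rh; \tag{13}$$
  - add the column spaces of all the $A(\hat b_i)$ to $V$, balance $V$, and halve $h$.
- Return $\hat\theta=(I-\Pi_V)u$.

Adding whole column spaces is essential to the analysis. It makes the new subspace a function of the rounded cameras, with no further dependence on the $m$-dimensional vectors $w_i$.

**Theorem 2.** *Consider the model of Section 4.1, with any basis and any camera. The procedure runs in expected time polynomial in $m,n,N$ and $L$, and*

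$$\mathbb E|\hat\theta-\theta|^2=O(mL+n^2L^2).$$

*The same holds if the entries of $\alpha$ and $g$ are independent, with mean zero, variance one and sub-Gaussian norm at most a known constant. In that case $c_1$ and the implied constant depend on this bound.*

We first show that the shape and the noise behave typically on every subspace the procedure could construct.

**Lemma 4.** *Every subspace constructed has dimension $O(mL+\kappa nL)$. With probability at least $1-M^{-2}$, we have $|\alpha|^2\le R$, and the initial subspace and the subspace after each round satisfy, for all $b$,*

$$\Big|\,|\Pi A(b)\alpha|^2-\|\Pi A(b)\|_F^2\Big|\le\tfrac12b^\top D_Vb, \tag{14}$$

$$|A(b)^\top\Pi g|^2\le2\,b^\top D_Vb,\qquad |(I-\Pi)g|^2\le2\dim V+\kappa. \tag{15}$$

*Proof.* Adding a balancing vector $v$ replaces $D_V$ by $D_V-K$, where $K_{ij}=v^\top X_iX_j^\top v$. By concavity, $\log\det D_V$ decreases by at least

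$$\operatorname{tr}(D_V^{-1}K)=v^\top\mathcal A(D_V^{-1})v>1/\kappa.$$

The quantity $\log\det D_V$ never increases and stays in $[0,nL]$. So at most $\kappa nL$ balancing vectors are added in the entire run. There are at most $T=\lceil\log_2(1+S)\rceil=O(L)$ rounds, each adding at most $rm$ other dimensions. This proves the dimension bound.

By (13), the cameras accepted in one round are described by a vector in $\mathbb Z^{rn}$ of squared norm at most $4rn$. The number of such vectors is at most

$$e^{4rn}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^{rn}\le e^{5rn}.$$

The sequence of these vectors determines $V$. Hence all the subspaces in question belong to a fixed family of at most $(T+1)e^{5rnT}$ balanced subspaces. This family does not depend on $\alpha$ or $g$.

Fix a member $V$ and a vector $b$ with $b^\top D_Vb=1$. The matrix $H=A(b)^\top\Pi A(b)$ has trace at most one. By (10), $\|H\|\le1/\kappa$, and thus $\|H\|_F^2\le1/\kappa$. By (1), $|\alpha^\top H\alpha-\operatorname{tr}H|\le1/4$ except with probability $2e^{-\Omega(\kappa)}$. A $1/4$-net of at most $9^n$ points, in the norm defined by $D_V$, now gives (14).

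The matrix $\Pi A(b)A(b)^\top\Pi$ has the same nonzero eigenvalues as $H$, so the same argument gives the first part of (15). The second part of (15) and the bound on $|\alpha|^2$ follow directly from (1), each with failure probability $2e^{-\Omega(\kappa)}$.

The union bound is over $e^{O(nL)}$ events. For $c_1$ large enough, their total probability is at most $M^{-2}$. □

**Lemma 5.** *For every $\Sigma$ satisfying (11), a batch satisfies (13) with probability at least $1/3$.*

*Proof.* Let $(b',w')$ be an independent copy of $(b,w)$. The formula for Gaussian fourth moments and Cauchy–Schwarz give

$$\begin{aligned}
\mathbb E|\Pi A(b)w-z(\Sigma)|^2
&=\mathbb E|\Pi A(b)w'|^2+\mathbb E\langle\Pi A(b)w',\Pi A(b')w\rangle\\
&\le2\,\mathbb E|\Pi A(b)w'|^2=2\operatorname{tr}\big(P\mathcal M_V(Q)\big)\le4h.
\end{aligned}$$

By (12), rounding preserves the mean and adds variance at most

$$\frac h{4n}\operatorname{tr}\big(D_V^{-1}\mathcal M_V(Q)\big)\le\frac h2.$$

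Also $\mathbb E\,\hat b^\top D_V\hat b\le5h/4$. By Markov's inequality, the two tests in (13) fail with probabilities at most $90/r=0.3$ and $5/16$. □

*Proof of Theorem 2.* Assume the event of Lemma 4. We show by induction that

$$a^\top D_Va\le h. \tag{16}$$

This holds initially, since $D_V\preceq(1+S)I$ and $|a|\le1$.

Suppose that (16) holds at the start of a round. By Lemma 4, the choice $P=aa^\top$, $W=a\alpha^\top$, $Q=\alpha\alpha^\top$ satisfies (11). It has $z=\Pi\theta$.

For any feasible $\Sigma$, (15) gives

$$|\langle g,z(\Sigma)\rangle|\le\mathbb E_{b,w}\big[\,|A(b)^\top\Pi g|\,|w|\,\big]\le\sqrt{2\operatorname{tr}(D_VP)\operatorname{tr}Q}\le\sqrt{2hR}.$$

Compare the computed solution with the true one. Since $h\ge2\cdot10^4R$,

$$|z(\Sigma)-\Pi\theta|^2\le2\langle g,z(\Sigma)-\Pi\theta\rangle+1\le4\sqrt{2hR}+1\le h/20.$$

Let $V'$ be the next subspace. It contains $V$ and the average in (13), so

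$$|\Pi_{V'}\theta|^2\le\big(2\sqrt{h/20}\big)^2=h/5.$$

On the other hand, (14) for $V'$ and $b=a$ gives

$$|\Pi_{V'}\theta|^2\ge\tfrac12a^\top D_{V'}a-1.$$

Thus $a^\top D_{V'}a\le2h/5+2\le h/2$, which completes the induction.

At termination $h=O(R)$. By (14), (15) and (16),

$$|\hat\theta-\theta|^2=|\Pi\theta|^2+|(I-\Pi)g|^2\le\tfrac32h+2\dim V+\kappa=O(mL+n^2L^2).$$

The squared error never exceeds $|\theta|^2+|g|^2$, whose second moment is $O(M^2)$. The failure event therefore contributes $O(1)$ to its expectation.

It remains to bound the running time. The feasible set (11) has $\operatorname{tr}\Sigma\le h+R$. It contains a ball of radius $(mM)^{-O(1)}$ around $P=hD_V^{-1}/(2n)$, $W=0$, $Q=I$. An interior-point method [13] therefore solves each relaxation in time polynomial in the dimensions, $L$ and $\log(2+|u|)$. Lemmas 4 and 5 bound the number of balancing steps and the expected number of batches. □

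## 7. Applications

### 7.1. Recovering the camera

The camera need not be identifiable in Theorems 1 and 2. It can be estimated when different cameras produce images that differ in enough directions. We use the coordinates (3). Let $\Pi_a$ project onto the orthogonal complement of the column space of $A(a)$, and let $s_d$ denote the $d$-th largest singular value.

**Corollary 1.** *In the setting of Theorem 1, let $d>96\tau n$ be an integer and let $\beta^2\ge2$. Suppose that $s_d(A(a))\ge\beta$, and that $s_d(\Pi_aA(b))\ge\beta$ for all unit vectors $b\perp a$. With probability at least $1-M^{-2}$, for every nearly stationary $P$, the angle $\varphi$ between $a$ and a leading eigenvector of $P$ satisfies*

$$\sin\varphi\le2\sqrt{nS}/\beta^2.$$

*Proof.* The $\lambda_j$ are the eigenvalues associated with the quotient $w^\top C_*w/w^\top C(P)w$. By (6), fewer than $d$ of them lie outside $(\frac12,2)$.

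Let $p=\|P\|$, with unit eigenvector $v$, so that $P\succeq p\,vv^\top$. By the second hypothesis, if $\sin\varphi\neq0$ the quotient is at most $1/(1+p\beta^2\sin^2\varphi)$ on a $d$-dimensional subspace of the range of $\Pi_a$. The min–max principle gives $p\beta^2\sin^2\varphi<1$.

Also $C(P)\preceq(1+pnS)I$. By the first hypothesis, the quotient is at least $(1+\beta^2)/(1+pnS)$ on a $d$-dimensional subspace. This number is therefore less than two, so $pnS>\beta^2/4$. Combining the two inequalities proves the claim. □

For a fixed basis, camera and signal bound $\sigma^2S$, the angle bound is proportional to $\sigma$, while the required $d$ grows as $\log(1/\sigma)$. When $d\le m$, the hypotheses can hold with only $N=m+d$ measurements. The regression step before an SVD needs $N\ge mn$ to have a unique solution.

### 7.2. Linear mixed models

The proof of Theorem 1 never uses the rank of $P_*$. Suppose that $\theta=\sum_iX_iw_i$, where the $w_i$ are the rows of an $n\times m$ matrix with independent $\mathcal N(0,P_*)$ columns. This is a linear mixed model with an unknown covariance of random effects [17]. Its covariance is $\mathcal A(P_*)$, and $\mathbb E|\theta|^2\le S$ is equivalent to $\operatorname{tr}P_*\le1$.

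Theorem 1 therefore applies to every such model with known noise variance and signal bound, however unbalanced the design. Local descent predicts $\theta$ with error within $O(n^3L)$ of the optimal predictor that knows $P_*$.

## 8. Discussions

The asymmetry that let Chandraker and Kriegman branch on only one block has a stronger consequence for estimation. When the large block is random and $n\le\sqrt m$, the optimal worst-case error is attainable, up to logarithms, in polynomial time and for every basis.

The guarantees are probabilistic and concern squared error. They do not replace the deterministic certificates or the $L_1$ formulation of [4]. The constants are not optimized, and we report no experiments.

When $m$ and $n$ are comparable, neither theorem improves on linear regression. The main open question is whether the term $n^2$ in Theorem 2 can be reduced to $n$. Our union bound cannot do so, because describing even one camera takes order $n$ bits and balancing charges $n$ dimensions per bit.

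## Appendix

*Proof of Lemma 2.* Since $\mathbb E|u|^2\le N+S\le M/5$, part 1 fails with probability at most $0.4M^{-2}$.

For $P,P'\succeq0$, positivity of $\mathcal A$ gives $\|C(P)-C(P')\|\le nS\|P-P'\|$. The same bound holds for the inverses, since both matrices dominate $I$. Moreover, $N$, $\|C_*\|$ and $\|B\|$ are at most $M$. On the event in part 1, we also have $|\xi|^2\le|u|^2\le M^3$.

It follows from (8) and Weyl's inequality that, on this event, $Z$ and $\ell$ are $M^{O(1)}$-Lipschitz in $P$ for the operator norm. The function $q$ is $M^2$-Lipschitz on $\mathcal K$.

Choose deterministic nets of $\mathcal K$ and of $\{0\preceq P'\preceq I\}$, fine enough that these functions change by at most $1/2$ on passing to a nearest net point. The nets have $M^{O(n^2)}$ points. Let $s=\tau/32$.

At each point of the first net, Lemma 1 gives $Z\le8s(1+q)$ except with probability $e^{-s}$. At each point $P'$ of the second, $\exp\big((\ell(P_*)-\ell(P'))/2\big)$ is a likelihood ratio with mean one. Hence $\ell(P_*)-\ell(P')\le2s$ except with probability $e^{-s}$. For $c_0$ large enough, these failure probabilities sum to at most $0.6M^{-2}$.

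Passing from the nets to arbitrary points gives

$$Z(P)\le\tfrac12+8s\big(\tfrac32+q(P)\big)\le\tfrac\tau2(1+q(P)),\qquad \ell(P_*)-\ell(P')\le2s+\tfrac12\le\tau.\qquad\square$$

*Proof of Lemma 3.* Both terms of $\ell$ are nonnegative, and the penalty is at least $\tau n$. In particular, $\eta\le1/8$.

Let $P'$ be the iterate after $P$, and write $C=C(P)$ and $C'=C(P')$. The matrix $Y=P^{-1/2}(P'-P)P^{-1/2}$ has $\|Y\|_F=\eta$. Therefore $P'\succ0$, and $Y_C=C^{-1/2}(C'-C)C^{-1/2}$ has $\|Y_C\|\le\eta$. Consequently,

$$(I+Y_C)^{-1}\preceq I-Y_C+2\eta^2I,\qquad -\log\det(I+Y)\le-\operatorname{tr}Y+\eta^2.$$

The function $\log\det C(P)$ is concave, and $\langle\nabla F,P'-P\rangle=-\eta\gamma$. Hence

$$F(P')\le F(P)-\eta\gamma+\eta^2(2u^\top C^{-1}u+\tau)\le F(P)-\tfrac12\eta\tau+2\eta^2F(P).$$

By induction, $F(P)\le F(I)$, and each step decreases $F$ by at least $\tau^2/(32F(I))$. There are thus at most $32(F(I)/\tau)^2$ steps. The stopping test implies (5).

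Finally, $C(I)\succeq C_*$ gives $F(I)\le|\xi|^2+NL+\tau n$. Since $\tau\ge L\ge1$ and $\mathbb E|\xi|^4\le3N^2$, the expected number of steps is $O((N+n)^2)$. □
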